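\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Which Topology Changes Need a Source Term?\\ Handle Moves, Tunnel Numbers and Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A template-based reconstruction model writes an image as a deformed template plus a source, and penalizes the total variation of the source.
We ask which differences in topology between template and target actually force a source.
We answer this in every dimension $d\ge2$, for piecewise constant images with smooth interfaces and, after a quantization, for smooth images with finitely many critical values.
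The source can be made arbitrarily small if and only if the target arises from the template by erasing balls and attaching handles of index at least two.
This is a subtree condition for $d=2$ and a tree homomorphism condition for $d\ge4$.
For $d=3$ it involves knotting: an unknotted handlebody of genus $n$ reaches exactly the shapes of amalgamated Heegaard genus at most $n$.
If the target is a tube of radius $r$ around a knot, the infimal total variation of the source is zero when the tunnel number is less than $n$, and $2\pi r^2+O(r^4)$ otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}
When tomographic data are scarce, an image $U$ on $\Omega=(0,1)^d$ can be sought among the diffeomorphic deformations of a template $T$ \cite{CO18,LNOS20}.
Since deformations preserve topology, Neumayer and Topalovic \cite{NT21}, simplifying \cite{GCO20}, add a source $z$ and minimize
\begin{equation}\label{eq:model}
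\tfrac12\|KR_{v,z}-g\|^2+\lambda_1\mathcal E_1(v)+\lambda_2\TV(z),\qquad R_{v,z}=T\circ\varphi_v^{-1}+z .
\end{equation}
Here, $K$ is the forward operator, $g$ is the data, and $\varphi_v$ is the flow of a velocity field $v$ with Sobolev energy $\mathcal E_1(v)$.
They analyze \eqref{eq:model} for $d=2$ and also run it for $d=3$.
In their planar experiments, an object that is missing from the template shows up in $z$.
We investigate to what extent the topology forces this behavior.

\paragraph{Closures of orbits}
How much topology survives a limit of deformations depends on the mode of convergence.
In $L^p$ with $p<\infty$ and $d\geq2$, none does \cite{BG03,LLS23}.
For $d=1$, reparametrization up to a small error in total variation appears in \cite{FL09}.
For $d=2$, Dayrens, Masnou, Novaga and Pozzetta \cite{DMNP19} express the relaxed perimeter of simply connected sets through Steiner trees.
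This describes the limits of deformed discs with converging perimeter; they leave higher dimensions open.
For $d=3$, it is known from minimal surface theory that suitable sequences of isotopic surfaces are related to their limit by neck pinches and the removal of components \cite{MSY82,Ket19,CLW25}.

\paragraph{Proposed question}
We define the \emph{source gap}
\begin{equation}\label{eq:gap}
\Delta(T,U)\coloneqq\inf\{\TV(z): R_{v,z}=U\}=\inf_v\TV\bigl(U-T\circ\varphi_v^{-1}\bigr),
\end{equation}
and ask for which pairs it vanishes.
If $\Delta(T,U)>0$, every exact reconstruction has a source of at least this size.
Conversely, if $\|KU-g\|\le\delta$, comparison with an exact reconstruction shows that each minimizer $(v,z)$ of \eqref{eq:model} satisfies
\[
\TV(z)\le\frac{\delta^2}{2\lambda_2}+\frac{\lambda_1}{\lambda_2}\mathcal E_1(\hat v)+\TV\bigl(U-T\circ\varphi_{\hat v}^{-1}\bigr)\qquad\text{for all }\hat v .
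\]
So if $\Delta(T,U)=0$, then $\TV(z)\to0$ as $\delta^2/\lambda_2\to0$ and $\lambda_1/\lambda_2\to0$, whatever the operator $K$ is.

\paragraph{Contributions}
We characterize $\Delta(T,U)=0$ in all dimensions $d\ge 2$, for templates and targets of arbitrary topology.
The images may be piecewise constant with any number of gray values (Theorem~\ref{thm:main}) or smooth (Theorem~\ref{thm:smooth}).
For unknotted templates in $\R^3$, the criterion reduces to one integer (Theorem~\ref{thm:heegaard}).
For thin tubes around links, we also compute the positive gaps to leading order (Theorem~\ref{thm:tubes}).
We know of no earlier description of these closures.

Several ingredients are borrowed.
For binary images in $\R^3$, the necessity of our moves is a statement of the type found in \cite{MSY82,Ket19,CLW25}.
Our proof combines restriction to a generic skeleton, as used by White \cite{Whi88} for Sobolev maps, with the Kneser--Haken normalization of surfaces \cite{Mat07}.
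The amalgamated Heegaard genus and the argument for its monotonicity are due to Nakamura \cite{Nak15}, who builds on Kobayashi and Nishi \cite{KN94}.

\paragraph{Outline}
Section~\ref{sec:prelim} introduces the images and the moves.
The characterization is proved in Section~\ref{sec:vanish}, and Section~\ref{sec:3d} treats shapes in $\R^3$.
Examples follow in Section~\ref{sec:examples}, and open points in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\ge2$.
Templates and targets have compact support in $\Omega$ and are extended by zero.
We fix a closed round ball $Q$ with $\overline\Omega$ in its interior.

\paragraph{Diffeomorphisms}
The velocity fields belong to $\mathcal V=L^2([0,1],H_0^s(\Omega,\R^d))$ with an integer $s>d/2+1$.
Their time-one flows $\varphi_v$ form a group of $C^1$ diffeomorphisms.
Smooth compactly supported fields are dense in $\mathcal V$, and convergence in $\mathcal V$ implies $C^1$ convergence of the flows \cite{You10}.
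We write $u\sim w$ if $w=u\circ\varphi^{-1}$ for the endpoint $\varphi$ of a smooth, compactly supported isotopy of $\R^d$.

We freely use general position, isotopy extension, handle decompositions, and the uniqueness of collars and tubular neighborhoods \cite{Hir76,Kos93}.
A \emph{ball} is a smoothly embedded closed $d$-ball.
By the \emph{disc theorem}, two ordered families of equally many disjoint balls in a connected open subset of $\R^d$ are ambient isotopic within that set.

\paragraph{Total variation}
We have $\TV(z\circ\varphi_v^{-1})\le\operatorname{Lip}(\varphi_v)^{d-1}\TV(z)$.
Composing two deformations, and choosing the second one first, gives
\begin{equation}\label{eq:trans}
\Delta(T,W)=0\quad\Longrightarrow\quad\Delta(T,U)\le\Delta(W,U)\le \TV(U-W).
\end{equation}
We also need Reshetnyak's theorem \cite[Thm.~2.39]{AFP00}.
If vector-valued $\BV$ functions satisfy $u_i\to u$ in $L^1$ and $|Du_i|(\R^d)\to|Du|(\R^d)$, then $\int f(x,Du_i/|Du_i|)\dx|Du_i|$ converges to the same expression for $u$, for every bounded continuous $f$.

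\paragraph{Cartoons}
A \emph{cartoon} is a compactly supported function $u$ that is locally constant outside a smooth closed hypersurface $S_u$ and jumps across every component of $S_u$.
The components of $\R^d\setminus S_u$ are its \emph{regions}.
Each component $F$ of $S_u$ bounds a compact domain $\hat F$.
Hence, the adjacency graph $\Gamma(u)$ of the regions is a tree.
We root it at the unbounded region and label its vertices by the values of $u$.
A \emph{homomorphism} of such trees is a map of vertices that preserves the root, the values and adjacency.

We call $u$ a \emph{bubble cartoon} if every $\hat F$ is a ball.
By the disc theorem, applied from the outside in, a bubble cartoon is determined up to $\sim$ by its tree.

\paragraph{Moves}
We consider two ways of changing a cartoon $u$.
\begin{itemize}
\item \emph{Erasure.} If $u$ is constant near the boundary of a ball, replace it by this constant in the ball.
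An erasure that only removes one region whose closure is a ball is called a \emph{deletion}.
\item \emph{$k$-handle move, $2\le k\le d-1$.} Let $D$ be a smooth closed $k$-disc with $D\cap S_u=\partial D$ that is nowhere tangent to $S_u$.
Its interior lies in a region $R$, and the connected set $\partial D$ lies on the interface between $R$ and one other region $R'$.
Give a thin neighborhood of $D$ in $R$ the value of $R'$, and round the corners.
\end{itemize}
Up to isotopy, a $k$-handle move is undone by drilling out an arbitrarily thin neighborhood of the \emph{cocore}, the $(d-k)$-disc that crosses the new handle.
For $d=3$, a $2$-handle move is a compression of $S_u$, possibly along an inessential curve.

We write $T\succeq U$ if finitely many isotopies and moves lead from $T$ to $U$.
Such a sequence can always be carried out inside $\Omega$: conjugate it by a diffeomorphism $\R^d\to\Omega$ that fixes the supports of $T$ and $U$ pointwise.

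\paragraph{Matching along graphs}
Let $G$ be a finite graph with smooth edges.
A cartoon $w$ supported in the interior of $Q$ \emph{matches $U$ along $G$} if $S_w$ and $S_U$ avoid the vertices, cross the edges transversally at the same points, and $w=U$ on the rest of $G$.

A smooth triangulation of $Q$ is \emph{adapted} to $U$ if it arises as follows.
Triangulate $S_U$, divide the resulting prisms of a bicollar $S_U\times[-1,1]$ into simplices without new vertices, and extend to $Q$ \cite[Thm.~10.6]{Mun66}.
Then $S_U$ meets each simplex in at most one hyperplane section.
Moreover, the $1$-skeleton crosses every component of $S_U$ and meets each region in a connected set that contains a vertex.

\section{Vanishing Sources}\label{sec:vanish}
We first treat cartoons, and then reduce smooth images to this case.

\paragraph{Piecewise constant images}
The moves cost nothing because of the following scaling argument, in which $B^k$ is the open unit ball of $\R^k$.

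\begin{lemma}[Shrinking]\label{lem:shrink}
Let $Z\subset\Omega$ be open with smooth coordinates $(x,y)\in B^k\times B^{d-k}$, where $2\le k\le d$.
Let $u,u'\in\BV(\Omega)$.
If $u'$ does not depend on $x$ in $Z$, and $z=u'-u$ has compact support in $Z$, then $\Delta(u,u')=0$.
Up to an isotopy of $u$, every move $u\to u'$ has this form.
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(Z)$ equal $1$ on a smaller concentric cylinder containing the support of $z$, and let $\psi_t$ be the flow of $-\chi\,x\cdot\partial_x$.
This flow preserves $u'$, so $u'-u\circ\psi_t^{-1}=z\circ\psi_t^{-1}$.
In coordinates, this is the function $z(e^tx,y)$, whose total variation is $O(e^{-(k-1)t})$.

For an erasure, take $k=d$ and a slightly enlarged ball.
For a $k$-handle move with cocore $D'$, take a tubular neighborhood $Z$ of a slight extension of $D'$ in which $S_{u'}=B^k\times\partial D'$.
The drilling that recovers $u$ can be done in a compact subset of $Z$.
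\end{proof}

For the converse, we show that a small source is invisible along a graph.

\begin{lemma}[Generic skeleton]\label{lem:graph}
Let $T,U$ be cartoons.
Assume that there are $w_i\sim T$ supported in $\Omega$ with
\begin{equation}\label{eq:strict}
w_i\to U\text{ in }L^1\qquad\text{and}\qquad\limsup_{i\to\infty}\HH^{d-1}(S_{w_i})\le\HH^{d-1}(S_U).
\end{equation}
If $G$ is the $1$-skeleton of a triangulation adapted to $U$, then some $w\sim T$ matches $U$ along $G$.
\end{lemma}
\begin{proof}
Let $e$ map the values of $T$ and $U$ injectively to the vertices of a regular simplex with unit edges, with $e(0)=0$.
Then $|D(e\circ w_i)|$ is the area measure of $S_{w_i}$.
By \eqref{eq:strict} and lower semicontinuity, Reshetnyak's theorem applies to $e\circ w_i\to e\circ U$.

Put $N=\#(G\cap S_U)$ and $N_i(a)=\#((G+a)\cap S_{w_i})$.
By transversality, for small $a\in\R^d$ the functions $U(\cdot+a)$ and $U$ run through the same sequence of values on each edge.
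Let $\rho$ be a continuous probability density supported on such small $a$.
The area formula for the maps $(x,t)\mapsto x-\gamma(t)$, where $\gamma$ runs over the edges, gives
\[
\int N_i\,\rho\dx a=\sum_\gamma\int_{S_{w_i}}\int|\nu_i(x)\cdot\gamma'(t)|\,\rho\bigl(x-\gamma(t)\bigr)\dx t\dx\HH^{d-1}(x),
\]
with $\nu_i$ the unit normal.
By Reshetnyak's theorem, this tends to the same expression for $U$, which is $N$.

After passing to a subsequence, almost every $a$ has two properties.
First, $w_i(\cdot+a)\to U(\cdot+a)$ in $L^1(G)$, by Fubini's theorem.
Second, all $S_{w_i}$ avoid the vertices of $G+a$ and are transversal to its edges, by Sard's theorem.
For such $a$ with $\rho(a)>0$ and for large $i$, the sequence of values of $w_i(\cdot+a)$ on each edge contains that of $U$ as a subsequence.
Thus, $\liminf_iN_i(a)\ge N$, and Fatou's lemma yields such an $a$ for which equality holds.
For a large $i$ with $N_i(a)=N$, the two sequences coincide on every edge.
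We obtain $w$ from $w_i(\cdot+a)$ by an isotopy that slides the crossing points along the edges.
\end{proof}

\begin{lemma}[Normalization]\label{lem:normal}
Let $w$ match $U$ along the $1$-skeleton $G$ of a triangulation adapted to $U$.
Then there is a homomorphism $\Gamma(U)\to\Gamma(w)$.
If $d\le3$, then $w\succeq U$, and all erasures can be taken to be deletions.
\end{lemma}
\begin{proof}
For a region $R$ of $U$, the connected set $G\cap R$ lies in one region of $w$, which has the same value.
This assignment preserves adjacency because $G$ crosses every component of $S_U$.
It preserves the root because $G$ meets $\partial Q$.

Let $d=3$.
All the following changes take place away from $G$ and $\partial Q$.
Make $S_w$ transversal to the triangles.
The boundary of a triangle carries zero or two crossing points, so $S_w$ meets the triangle in at most one arc and some circles.
An innermost circle bounds a disc in the triangle whose interior misses $S_w$, and the $2$-handle move along this disc removes the circle.
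Once all circles are gone, $S_w$ meets the boundary of each tetrahedron in at most one curve, which crosses the same edges as the curve of $S_U$.

If a component of $S_w$ in a tetrahedron is neither a sphere nor a disc, the loop theorem \cite{Hat} provides a $2$-handle move inside the tetrahedron along an essential curve.
This move decreases the sum of $(2-\chi)^2$ over the components, where $\chi$ is the Euler characteristic.
Hence, finitely many moves leave only spheres and at most one disc in each tetrahedron.
The spheres bound balls by Alexander's theorem \cite{Hat}, and we delete them, innermost first.
What remains is a normal surface with the same edge intersections as $S_U$.
Two such surfaces are related by an isotopy that preserves all simplices \cite[Ch.~3]{Mat07}.
Since the values at the vertices agree, this isotopy carries the modified cartoon to $U$.

For $d=2$, delete the circles inside the triangles, innermost first, and move the remaining arcs to those of $S_U$.
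Both steps are possible by the Schoenflies theorem.
\end{proof}

The next two lemmas turn a homomorphism into a sequence of moves.
Let $\tau$ be a rooted tree with values, whose root has the value of a region $R$ of $u$.
To \emph{insert $\tau$ into $R$} means to place a pattern of nested balls with tree $\tau$ inside a ball in $R$.
By the disc theorem, the result is unique up to isotopy.

\begin{lemma}[Budding]\label{lem:bud}
Let $d\ge3$.
Assume that a map $f\colon\tau\to\Gamma(u)$ preserves values and adjacency and sends the root to $R$.
Then the insertion of $\tau$ into $R$ can be achieved by moves.
In particular, $T\succeq U$ whenever $U$ is a bubble cartoon and there is a homomorphism $\Gamma(U)\to\Gamma(T)$.
\end{lemma}
\begin{proof}
We use induction on the number of edges of $\tau$, for all $u$ and $R$ at once.
Let $c$ be a child of the root.
Removing the edge to $c$ leaves a tree $\tau_0$ containing the root and a tree $\tau_1$ rooted at $c$.
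By induction, we insert $\tau_1$ into the region $f(c)$, which is adjacent to $R$.
An isotopy pushes a finger of $f(c)$ into $R$ and carries the inserted pattern into its tip.
The $(d-1)$-handle move along a cross-section of the finger detaches the tip, and we retract the stump.
The new tree still contains $\Gamma(u)$, so we can insert $\tau_0$ into $R$ by induction.

For the last claim, insert $\Gamma(U)$ into the unbounded region of $T$.
By the disc theorem, we may place it outside a ball that contains the support of $T$ in its interior.
Then erase this ball.
\end{proof}

\begin{lemma}[Unknotting]\label{lem:unknot}
Let $d\ge4$, let $U$ be a cartoon, and let $U_0$ be a bubble cartoon with the same tree.
Then $U_0\succeq U$.
\end{lemma}
\begin{proof}
We simplify $U$ by isotopies and inverse moves that preserve the tree.
All isotopies carry the contents of the domains $\hat F$ along.
A \emph{$1$-handlebody} is a ball with $1$-handles attached; it can be shrunk into any neighborhood of a graph, its spine.

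First, we turn every $\hat F$ into a $1$-handlebody, working from the inside out.
Suppose that this is done for the domains directly inside $F$.
Choose a handle decomposition of $\hat F$ with one $0$-handle and no $d$-handle, ordered by index.
If the last handle has index $k\ge2$, its cocore has dimension at most $d-2$.
By general position, an isotopy in the interior of $\hat F$ moves the spines of the inner domains off the cocore, and then the domains themselves.
Now drill out the cocore, giving its neighborhood the value just outside $F$.
This is an inverse $k$-handle move, and it removes the last handle.
Because the cocore has codimension at least two, both $F$ and the region just inside it stay connected.
We repeat this until only handles of index at most one remain.

Second, we turn the $1$-handlebodies into balls, working from the outside in.
Consider those lying directly inside a domain that is already a ball, or directly inside $\R^d$.
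Their $0$-handles can be put into standard position.
The complement of the $0$-handles is simply connected, and homotopic systems of disjoint arcs are isotopic when $d\ge4$.
Hence, the $1$-handlebodies can be moved to standard ones in disjoint balls.
A standard $1$-handlebody is a ball from which neighborhoods of parallel flat $(d-2)$-discs have been removed.
Filling each of these channels with the value just inside $F$ is an inverse $(d-2)$-handle move, which is allowed since $d-2\ge2$.
The process ends with a bubble cartoon.
\end{proof}

\begin{theorem}[Vanishing gap for cartoons]\label{thm:main}
For cartoons $T,U$ and $d\ge2$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Delta(T,U)=0$;
\item[(ii)] there are $w_i\sim T$ supported in $\Omega$ that satisfy \eqref{eq:strict};
\item[(iii)] $T\succeq U$.
\end{itemize}
For $d=2$, they hold if and only if there is an injective homomorphism $\Gamma(U)\to\Gamma(T)$.
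For $d=3$, they hold if and only if isotopies, compressions and deletions lead from $T$ to $U$.
For $d\ge4$, they hold if and only if there is a homomorphism $\Gamma(U)\to\Gamma(T)$.
\end{theorem}
\begin{proof}
Assume (i), and let $w_i=T\circ\varphi_{v_i}^{-1}$ satisfy $\TV(U-w_i)\to0$.
Since $U-w_i$ has compact support in $\Omega$, it tends to zero in $L^1$.
On $S_{w_i}\setminus S_U$, it jumps by at least the smallest jump of $T$, so the area of this set tends to zero.
This gives \eqref{eq:strict}.
Approximating each $v_i$ by a smooth compactly supported field changes the flow arbitrarily little in $C^1$, and (ii) follows.

Assume (ii).
Lemmas~\ref{lem:graph} and~\ref{lem:normal} give a homomorphism $\Gamma(U)\to\Gamma(T)$.
For $d\le3$, they also give (iii), with deletions as the only erasures.
For $d\ge4$, any homomorphism yields $T\succeq U_0\succeq U$ by Lemmas~\ref{lem:bud} and~\ref{lem:unknot}.
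Finally, (iii) implies (i) by Lemma~\ref{lem:shrink} and \eqref{eq:trans}.

It remains to discuss $d=2$.
Here, there are no handle moves and every cartoon is a bubble cartoon.
Deletions remove leaves, so they produce exactly the subtrees of $\Gamma(T)$ that contain the root.
\end{proof}

\paragraph{Smooth images}
Let $T,U\in C_c^\infty(\Omega)$ have finitely many critical values, and let $c_0<\dots<c_m$ list those of both images.
Choose thresholds $t_j\in(c_{j-1},c_j)$ for $1\le j\le m$.
Let $q$ be the step function with jumps at the $t_j$ and $q(c_j)=c_j$.
Then $q\circ T$ and $q\circ U$ are cartoons.

\begin{theorem}[Vanishing gap for smooth images]\label{thm:smooth}
We have $\Delta(T,U)=0$ if and only if $q\circ T\succeq q\circ U$.
\end{theorem}
\begin{proof}
If $\theta$ is an increasing diffeomorphism of $\R$ that is the identity near every $c_j$, then
\begin{equation}\label{eq:moser}
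\theta\circ T\sim T .
\end{equation}
Indeed, put $T_s=(1-s)T+s\,\theta\circ T$.
The field $(T-\theta\circ T)\nabla T_s/|\nabla T_s|^2$ is smooth and compactly supported, because its first factor vanishes near the critical set.
Its flow satisfies $T_s\circ\varphi_s=T$.
The same holds for $U$.
In particular, the isotopy classes of $q\circ T$ and $q\circ U$ do not depend on the thresholds.

Let $\Delta(T,U)=0$.
By density of smooth fields, there are $w_i\sim T$ with $w_i\to U$ in $W^{1,1}_0(\Omega)$.
Let $P_i(t)$ and $P(t)$ be the areas of $\{w_i=t\}$ and $\{U=t\}$.
Lower semicontinuity of the perimeter gives $P\le\liminf_iP_i$ almost everywhere, and the coarea formula gives $\int P_i\to\int P$.
Hence, $P_i\to P$ in $L^1(\R)$, and almost everywhere along a subsequence.
If we choose the thresholds among the points of convergence, then $q\circ w_i\to q\circ U$ in the sense of \eqref{eq:strict}.
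Theorem~\ref{thm:main} yields $q\circ T\succeq q\circ U$.

Conversely, let $q\circ T\succeq q\circ U$, with the midpoints as thresholds.
Now let $\theta$ be smooth and nondecreasing, and equal to the constant $c_j$ near each $c_j$.
There are $\theta_i$ as in \eqref{eq:moser} whose derivatives are uniformly bounded and converge to $\theta'$ on each $(c_{j-1},c_j)$.
Since $\nabla T=0$ almost everywhere on $\{T=c_j\}$, dominated convergence gives $\TV(\theta_i\circ T-\theta\circ T)\to0$.
Thus, $\Delta(T,\theta\circ T)=0$.

Choose intervals $[t_j-b_j,t_j+b_j]\subset(c_{j-1},c_j)$ whose interiors contain the support of $\theta'$ in $[c_0,c_m]$.
In every cartoon $u$ of the sequence from $q\circ T$ to $q\circ U$, adjacent regions have consecutive values $c_{j-1},c_j$.
Choose disjoint bicollars $F\times[-1,1]$ of its interfaces, directed towards the larger value.
Define $u^\theta(p,s)=\theta(t_j+b_js)$ on these bicollars and $u^\theta=u$ elsewhere.
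By uniqueness of collars, the isotopy class of $u^\theta$ depends only on that of $u$.
The bicollars given by gradient lines show that $(q\circ T)^\theta\sim\theta\circ T$ and $(q\circ U)^\theta\sim\theta\circ U$.

Consider a move $u\to u'$ in the form of Lemma~\ref{lem:shrink}, and a smaller concentric cylinder $Z'$ that contains the support of $u'-u$.
Take a Riemannian metric that is Euclidean in the coordinates $(x,y)$ near $\overline{Z'}$.
For both cartoons, use its normal bicollars of the same small width.
Then $(u')^\theta$ is independent of $x$ in $Z'$, and $(u')^\theta-u^\theta$ has compact support in $Z'$.
Lemma~\ref{lem:shrink} gives $\Delta(u^\theta,(u')^\theta)=0$.
By \eqref{eq:trans}, we conclude that $\Delta(T,\theta\circ U)=0$ and
\[
\Delta(T,U)\le\TV(U-\theta\circ U)=\int_\Omega|1-\theta'(U)|\,|\nabla U|\dx x .
\]
Letting $\theta'\to1$ boundedly on each $(c_{j-1},c_j)$ finishes the proof.
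\end{proof}

\section{Three-Dimensional Shapes}\label{sec:3d}
For $d=3$, the trees do not decide whether the gap vanishes.
A \emph{shape} is a nonempty compact smooth $3$-dimensional submanifold $E\subset\Omega$, not necessarily connected.
We identify it with the cartoon $1_E$.

\subsection{Unknotted templates}
We regard the closed regions of $E$ as submanifolds of $S^3=\R^3\cup\{\infty\}$.
For such a region $M$, let $h(M)$ be its tunnel-type Heegaard genus.
This is the least genus of a handlebody from which $M$ arises by attaching $2$- and $3$-handles.
The \emph{amalgamated Heegaard genus} \cite[Sec.~4.2]{Nak15} is
\[
\ag(E)\coloneqq\sum_Mh(M)-\operatorname{genus}(\partial E),
\]
where $M$ runs over all closed regions and the genus is summed over the components of $\partial E$.
The \emph{tunnel number} $t(L)$ of a link $L$ is the least number of arcs that must be drilled out of its exterior to leave a handlebody.
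The exterior has $h=t(L)+1$ \cite[Sec.~2.4]{Nak15}.
Hence, a tube $E$ around $L$ has
\begin{equation}\label{eq:tunnel}
\ag(E)=t(L)+1 .
\end{equation}
We use the following known facts.
\begin{enumerate}
\item The genus $h$ is additive under connected sums \cite{Hak68,CG87}.
\item Cutting an irreducible $M$ along a compressing disc for $\partial M$ preserves the sum of $h$ over the components if the disc separates, and lowers it by one otherwise \cite[Prop.~6.2]{KN94}, \cite[Prop.~6]{Nak15}.
\item Attaching tubes to $\partial E$ along suitable disjoint arcs, each properly embedded in a closed region, yields a Heegaard surface of $S^3$ of genus $\ag(E)$ \cite[Secs.~4.1 and 4.2]{Nak15}.
\item Heegaard splittings of $S^3$ of equal genus are isotopic \cite{Wal68}.
\end{enumerate}
Let $A_n\subset\Omega$ be an unknotted handlebody of genus $n$, so that $A_0$ is a ball and $A_1$ is a standard solid torus.

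\begin{theorem}[Unknotted templates]\label{thm:heegaard}
For every shape $E$, we have $\Delta(A_n,E)=0$ if and only if $\ag(E)\le n$.
For a tube $E$ around a link $L$, this means $t(L)<n$.
\end{theorem}
\begin{proof}
Let $\ag(E)\le n$.
Attach the tubes of Fact~3, avoiding $\infty$, and add trivial tubes until the genus is $n$.
By Fact~4, the bounded side of the resulting surface is isotopic to $A_n$.
Compressing the tubes gives $A_n\succeq E$, and Theorem~\ref{thm:main} applies.

For the converse, we first extend Fact~2 to every closed region $M$ and every properly embedded disc $D\subset M$.
Cut $M$ along $D$ and write the components as connected sums of irreducible manifolds, balls included.
We recover $M$ by attaching a $1$-handle.
If $D$ separates $M$, this handle joins two summands of different components.
Otherwise, $\partial D$ does not separate its component of $\partial M$, because closed surfaces separate $S^3$.
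Both feet then lie on one boundary component, and hence on one summand.
In either case, the handle and the summands that it touches form an irreducible summand of $M$, in which $D$ is a compressing disc or cuts off a ball.
The other summands are unchanged, so the extension follows from Facts~1 and~2.

Now consider a compression along $D\subset M$.
It cuts $M$ along $D$ and attaches a $2$-handle to one neighboring region, which cannot increase $h$ for that region.
If $D$ separates $M$, the contribution of $M$ and the total genus of the interface are both unchanged.
Otherwise, both drop by one.
A deletion removes a sphere and a ball, and attaches a $3$-handle to the neighboring region.
So neither move increases $\ag$.
If $\Delta(A_n,E)=0$, Theorem~\ref{thm:main} therefore gives $\ag(E)\le\ag(A_n)=n$.
The last claim follows from \eqref{eq:tunnel}.
\end{proof}

\subsection{Thin tubes}
Let $A$ be any shape and let $L=L_1\cup\dots\cup L_m$ be a smooth link in $\Omega$.
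For $J\subset\{1,\dots,m\}$, let $E_r^J$ be the closed tube of radius $r$ around $L_J=\bigcup_{j\in J}L_j$, and let $E_r$ be the tube around $L$.
We call $J$ \emph{free} if $A\succeq E_r^J$ for small $r$.
The empty set is free, by an erasure.
Put
\[
\kappa\coloneqq m-\max\{|J|:J\text{ is free}\}.
\]
For $A=A_n$, this is the least number of components whose removal leaves the empty link or a link of tunnel number less than $n$.

\begin{theorem}[Size of the gap]\label{thm:tubes}
There is $C=C(L)$ such that, for all small $r$,
\[
2\pi\kappa r^2(1-Cr^2)\le\Delta(A,E_r)\le2\pi\kappa r^2 .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Let $J$ be free with $|J|=m-\kappa$.
Remove a thin slice from each of the other $\kappa$ tubes and round the corners.
The resulting shape $W$ consists of $E_r^J$ and $\kappa$ balls, and $\TV(1_{E_r}-1_W)\to2\pi\kappa r^2$ as the slices get thinner.
By Lemma~\ref{lem:bud}, we can add $\kappa$ distant balls to $A$, and then turn $A$ into $E_r^J$ without touching them.
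Thus, $A\succeq W$, and \eqref{eq:trans} gives the bound.

\emph{Lower bound.}
Let $U=1_{E_r}$ and $w=1_A\circ\varphi_v^{-1}$, whose interface $S_w$ is a $C^1$ surface.
We may assume that $\TV(U-w)\le2\pi mr^2$.
Let $\Sigma$ be the set $S_U\cup S_w$ without the common points at which both surfaces have the same inner normal.
Transversal intersections have zero area, and $U-w$ jumps by at least one at the other points of $\Sigma$.
Hence,
\begin{equation}\label{eq:sigma}
\HH^2(\Sigma)\le\TV(U-w)\le2\pi mr^2 .
\end{equation}
Fix disjoint tubes of radius $3r_0$ around the $L_j$ in $\Omega$.
Orthonormal normal frames give coordinates $(s,x)$, where $s$ is arc length and $x\in\R^2$.
The differential of the projection to $x$ has norm $1+O(|x|^2)$.
Let $Y_j$ be the set of $y\in\R^2$ with $|y|<r$ for which the loop $\{x=y\}$ in the $j$th tube misses $S_w$.
Almost every other such loop crosses $S_w$ transversally, and therefore at least twice.
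The crossing points belong to $\Sigma$, so the area formula gives
\begin{equation}\label{eq:loops}
2\sum_{j=1}^m\bigl(\pi r^2-|Y_j|\bigr)\le(1+Cr^2)\TV(U-w).
\end{equation}
We claim that $J=\{j:|Y_j|\ge\Lambda r^4\}$ is free if $\Lambda=\Lambda(L)$ is large and $r$ is small.
Then at least $\kappa$ indices lie outside $J$, and \eqref{eq:loops} proves the theorem.
To prove the claim, we may assume $J\ne\emptyset$.
From now on, the coordinates refer to the tubes with $j\in J$.

\emph{A graph that does not depend on $r$.}
Let $G_0$ be the $1$-skeleton of a triangulation adapted to $E_{r_0}^J$.
After an isotopy, its crossing edges are radial in a thin shell around $\partial E^J_{r_0}$.
Stretch the outer half of this shell until it reaches $|x|=2r_0$, and perturb $G_0$ so that it misses $L\setminus L_J$.
Let $G$ arise from $G_0$ by replacing the part inside $E^J_{r_0}$ with $L_J$ and the radial segments, prolonged to $x=0$.
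This graph is connected.

If some $w'\sim 1_A$ matches $E_r^J$ along $G$, then $J$ is free.
Indeed, $w'=1$ near $L_J$.
A radial isotopy carries $E^J_{r_0}$ to $E^J_r$ and squeezes the non-radial inner part of $G_0$ into this neighborhood.
Then $w'$ matches $E_r^J$ along the image of $G_0$, and Lemma~\ref{lem:normal} applies.

\emph{A random copy of the graph.}
Let $\vartheta$ be the polar angle of $x$.
In each tube, take the fields $\partial_s$ and $\partial_\vartheta$, cut off between the radii $2r_0$ and $3r_0$.
Add finitely many fields, compactly supported in the interior of $Q$, that vanish on $E^J_{r_0}$ and span $\R^3$ at all points of $G\cap\overline\Omega$ outside the open $2r_0$-tubes.
Let $\Psi_a$ be the composition of their flows, with a vector of times $a$ that is uniformly distributed in a small fixed cube.
For each Borel subset $\Sigma'$ of finitely many $C^1$ surfaces in $\Omega$, we have
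\begin{equation}\label{eq:hit}
\mathbb P\bigl(\Psi_a(G\setminus L_J)\cap\Sigma'\neq\emptyset\bigr)\le C\int_{\Sigma'}\frac{\dx\HH^2(p)}{\dist(p,L_J)} .
\end{equation}
Inside $E_{r_0}^J$, this holds because $\Psi_a$ shifts $s$ and $\vartheta$ by two entries of $a$, and the projection to $(s,\vartheta)$ has Jacobian at most $C/|x|$.
Outside, for each edge $\gamma$ the map $(a,t)\mapsto\Psi_a(\gamma(t))$ is a submersion near the preimage of $\overline\Omega$.
So locally $t$ and two entries of $a$ are coordinates on $\R^3$ when the other entries are fixed.
Projecting $\Sigma'$ to these two entries and using a finite cover gives \eqref{eq:hit}.

Independently of $a$, choose $y_j$ uniformly in $Y_j$ for $j\in J$.
In the $j$th tube, let $\Theta_y(s,x)=(s,x+\chi(x)y_j)$, where the cutoff $\chi$ equals $1$ for $|x|\le r_0/2$ and $0$ for $|x|\ge r_0$.
For small $r$, these maps are uniformly bi-Lipschitz diffeomorphisms.
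Put $G'=\Theta_y\Psi_a(G)$.
Its loops $\Theta_y(L_J)$ miss $\Sigma$ by the choice of $y$.
We apply \eqref{eq:hit} to $\Theta_y^{-1}(\Sigma)$ and average over $y$, using
\[
\frac1{|Y_j|}\int_{Y_j}\frac{\dx y}{|x-y|}\le\frac{2\sqrt\pi}{|Y_j|^{1/2}}\le\frac{2\sqrt\pi}{\Lambda^{1/2}r^2}.
\]
Together with \eqref{eq:sigma}, this gives $\mathbb P(G'\cap\Sigma\ne\emptyset)\le C(r^2+\Lambda^{-1/2})$.
There are only finitely many $J$, so this is less than one for a suitable $\Lambda(L)$ and small $r$.

Fix a $G'$ that misses $\Sigma$.
It avoids the $r$-tubes with $j\notin J$, and crosses $S_U$ transversally, once on each radial segment.
By the definition of $\Sigma$, the functions $w$ and $U$ have the same jumps along $G'$.
As $G'$ is connected and meets $\partial Q$, it follows that $w$ matches $E_r^J$ along $G'$.
Approximating $v$ by a smooth field and sliding the crossing points, we may assume $w\sim1_A$.
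Finally, pull everything back by $\Theta_y\Psi_a$.
This turns $E_r^J$ into a tube whose cross-sections are round discs with $x=0$ in their interior.
A radial isotopy, which preserves $G$, carries this tube to $E_r^J$.
Thus, some $w'\sim1_A$ matches $E_r^J$ along $G$, and $J$ is free.
\end{proof}

\section{Examples}\label{sec:examples}
Our first example is modeled on the phantom experiment in \cite{NT21}.
Let $T$ be a cartoon whose regions have distinct values, and let $U$ contain an additional small ball of value $b$ in a region $R$.
For $d=2$, the gap is always positive, since $\Gamma(U)$ has more vertices than $\Gamma(T)$.
For $d\ge3$, Lemma~\ref{lem:bud} and the homomorphism from Lemma~\ref{lem:normal} show that the gap vanishes exactly when $R$ borders a region of value $b$.
That region may be far from the new ball.
Hence, a lesion that forces a source in the plane need not force one in a volume.

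Next, let $T$ be a smooth, radially decreasing bump whose only critical values are $0$ and $1$.
Let $U\in C_c^\infty(\Omega)$ have finitely many critical values and satisfy $0\le U\le1$.
Then $q\circ T$ is a bubble cartoon whose tree is a path.
By Theorems~\ref{thm:main} and~\ref{thm:smooth}, the gap vanishes for $d=2$ exactly when each regular level set of $U$ is connected or empty.
For $d=3$, it vanishes exactly when all regular level sets are unions of spheres: compressions of spheres give spheres, and Lemma~\ref{lem:bud} gives the converse.
For $d\ge4$, it always vanishes.

Finally, let $E_r$ be a tube around a trefoil, which has tunnel number one.
Then $\Delta(A_1,E_r)=2\pi r^2+O(r^4)$, although both shapes are solid tori.
In contrast, $\Delta(A_2,E_r)=0$, although the Betti numbers differ.
A connected sum of $n$ trefoils has tunnel number at least $n$ \cite{SS99}.
So for every $n$, there is a solid torus that forces a source for the template $A_n$.

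\section{Conclusions}\label{sec:conclusions}
For the images considered here, a topology change needs a source exactly when it cannot be composed of erasures and handles of index at least two.
The source therefore reacts to different features in different dimensions: nesting in the plane, also handles and knotting in space, and only the adjacency pattern of the gray values from dimension four on.
These statements concern deformations of unrestricted energy.
At fixed parameters in \eqref{eq:model}, or on a fixed grid, a source may still be cheaper than a thin finger.
We have not treated interfaces with corners or junctions, and we have computed positive gaps only for thin tubes.

\end{document}
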